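\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,sort]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\op}{\mathcal L}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\Vb}{\overline V}
\newcommand{\Vh}{\widehat V}
\newcommand{\Db}{\overline D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

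\title{H\"ormander's Condition and Continuity in Exit Time Control with Nonnegative Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimization, over a finite horizon, of a bounded nonnegative Lipschitz running cost up to the exit of a controlled regime-switching diffusion from a $C^1$ or convex domain. The coefficients have bounded continuous derivatives in the state. We prove that the value function is continuous inside the domain if, in each regime, the noise is given by smooth uncontrolled vector fields whose Lie algebra has full rank there. The controlled drift is otherwise arbitrary, and boundary points may be irregular under every control. For real analytic noise depending only on the state and the regime, the answer is exact: continuity holds for all such drifts, costs, and domains if and only if H\"ormander's condition holds in each regime off a discrete set. The sufficient conditions also give a strong comparison theorem inside the domain for the Hamilton--Jacobi--Bellman system, and convergence of Markov chain approximations.
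\end{abstract}

\section{Introduction}

Many control problems in insurance and finance end when the state leaves a given region, for instance at ruin or when a goal is reached. If the noise is degenerate, a path may touch the boundary and turn back, while a neighboring path misses the boundary altogether. The value function may then jump, and numerical approximations may converge to a wrong limit. This is the tangency problem of \citet{KD}. In his study of risk processes in a regime-switching environment, \citet{Zhu} asked when the value function is continuous, and proposed a strong comparison theorem as the next step.

The known answers for degenerate noise prescribe how the process behaves at the boundary. \citet[Section V.2]{FS} require a control whose drift points outward. \citet{BSY} allow, as an alternative, a control whose noise has a normal component. \citet{Zhu}, in dimension one, and \citet{BS} ask directly for a control under which the process started on the boundary leaves the closed domain at once. All four results include a sign condition, which after a standard reduction says that the running cost is nonnegative and the terminal cost is zero. The comparison theorems of \citet{BB}, \citet{BR}, and \citet{Ch} admit costs of either sign, under structural conditions on the normal components of the drift and the noise.

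Without control, there is an answer of a different kind. Under H\"ormander's bracket condition, the expected cost is smooth inside the domain whatever happens at the boundary; see \citet{SV} and \citet{FH} for the linear theory. This matters because irregular boundary points are common for hypoelliptic diffusions, and classifying them is delicate even in particular models \citep{RR}. A control destroys the linear argument, since it enters the coefficients as a merely adapted process. The recent Krylov--Safonov estimates for kinetic equations \citep{HZ,LMM} allow rough coefficients in the diffusive directions. They do not cover a control that pushes in directions which the noise reaches only through brackets. Over a short time such a control can be much stronger than the noise.

This work shows that H\"ormander's condition nevertheless replaces the boundary hypothesis. Our standing assumptions are a finite horizon, a bounded nonnegative Lipschitz running cost, no terminal cost, coefficients with bounded continuous derivatives in the state, and a domain that is $C^1$ or convex. The main results are these.
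\begin{enumerate}
\item[(1)] Let the noise fields be smooth and uncontrolled. The value function is continuous inside the domain if, in each regime, their Lie algebra has full rank in the domain near the boundary. It is also enough that at each boundary point one bracket be transversal (Theorem \ref{thm-main}). The theorem extends to some controlled noises and to brackets involving the drift.
\item[(2)] For analytic noise depending only on the state and the regime, continuity holds for all drifts, costs, and domains if and only if in each regime the Lie algebra has full rank off a discrete set (Theorem \ref{thm-iff}).
\item[(3)] Under the hypotheses of (1), strong comparison holds inside the domain. The value function is the unique bounded viscosity solution of the generalized Dirichlet problem, and consistent Markov chain approximations converge to it (Theorem \ref{thm-comp} and Corollary \ref{cor-mc}).
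\end{enumerate}
In its general form, Theorem \ref{thm-main} fails for Lipschitz domains, and it fails for costs that change sign (Examples \ref{exm-lip} and \ref{exm-sign}). So it is not a consequence of an interior regularity estimate.

The proof does not exclude tangency, which under our hypotheses can occur with probability one. We show that the controller can turn almost every touching of the boundary into a crossing, at a cost as small as desired. A small adapted shift of the Brownian motion is nearly free by Girsanov's theorem. The brackets ensure that such a shift moves the exit point in the normal direction, even if it acts only just before the exit. The sign of the displacement is not known when the shift is chosen. However, the exit time is predictable, so the controller learns the sign with high probability before the exit. If it is wrong, she tries again with a much larger shift. Each attempt succeeds on half of the remaining paths.

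Several ingredients are classical. The penalized problem is that of \citet{FS}. The Girsanov shift and the argument of the appendix come from \citet{Bis}. The repeated attempts are the doubling strategy of gambling, whose role in continuous trading was pointed out by \citet{HK}. In deterministic control, a gap between two formulations of a problem is known to force an abnormal extremal \citep{War,PV,MRV}. Theorem \ref{thm-abn} is a stochastic statement of this type. Its point is that the abnormality holds path by path, and this is what allows brackets to exclude it.

Section \ref{sect-form} sets up the problem. Section \ref{sect-cont} contains the continuity theorems and the examples, and Section \ref{sect-visc} treats comparison and approximation. Section \ref{sect-concl} describes what remains open. Appendix \ref{sect-app} proves the lemma on brackets.

We write $I_A$ for the indicator of $A$, $a\wedge b$ for the minimum, and $\top$ for transposition. Derivatives in $x$ are denoted by $\nabla$, and $[Y,Z]=(\nabla Z)Y-(\nabla Y)Z$. Smooth means $C^\infty$.

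\section{Problem Formulation}\label{sect-form}

Fix $T>0$, an open set $D\subset\rr^d$, and a compact metric space $U$. Let $\al(\cdot)$ be a Markov chain on $\M=\{1,\dots,m\}$ with generator $Q=(q_{ij})$, and let $w$ be an independent $n$-dimensional Brownian motion. The state satisfies
\begin{equation}\label{eq-sde}
dX(t)=b(t,X(t),\al(t),u(t))\,dt+\sigma(t,X(t),\al(t),u(t))\,dw(t),
\end{equation}
with $X(s)=x$ and $\al(s)=i$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_n$. In a risk model, one coordinate of $X$ is the surplus and the others are economic factors. A control $u(\cdot)$ is \emph{admissible} if it takes values in $U$ and is progressively measurable for the augmented filtration of $(w,\al)$. For $x\in D$ put
\begin{equation}\label{eq-V}
\tau=\inf\{t\ge s:X(t)\notin D\}\wedge T,\qquad
V(s,x,i)=\inf_{u(\cdot)}\ex\int_s^\tau l(t,X(t),\al(t),u(t))\,dt .
\end{equation}
The generator is
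\[
\op^u_t v(t,x,i)=b\cdot\nabla v(t,x,i)+\tfrac12\tr\big(\sigma\sigma^\top\nabla^2v(t,x,i)\big)+\sum_{j}q_{ij}v(t,x,j).
\]

\begin{assumption}\label{A1}
For each $i$, the functions $b,\sigma,l$ are continuous on $[0,T]\times\rr^d\times U$. The derivatives $\nabla b$ and $\nabla\sigma_k$ exist and are bounded and continuous. The function $l$ is bounded, nonnegative, and uniformly Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{A2}
There is a Borel field of unit vectors $\nu$ on $\partial D$ such that
\[
\limsup_{y\to x,\ y\in D}\frac{\nu(x)\cdot(y-x)}{|y-x|}\le0\qquad\text{for every }x\in\partial D .
\]
\end{assumption}

Assumption \ref{A2} holds for $C^1$ domains, convex domains, and finite intersections of these. The domain may be unbounded. A terminal cost $g$, bounded and smooth with bounded derivatives, can be included if $l+\partial_tg+\op^u_tg$ has the properties required of $l$. Indeed, by It\^o's formula, $V-g$ is then the value function for this running cost. Its nonnegativity is the sign condition of \citet{FS} and \citet{Zhu}.

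We also need relaxed controls. Let $N=d^2+d+2$, and let $\widehat U$ be the set of all $(\lambda_j,u_j)_{j\le N}$ with $u_j\in U$, $\lambda_j\ge0$, and $\sum\lambda_j=1$. Suppressing $(t,x,i)$, set
\[
\hat b=\sum_j\lambda_jb(u_j),\qquad \hat l=\sum_j\lambda_jl(u_j),\qquad
\hat\sigma=\big(\sqrt{\lambda_1}\,\sigma(u_1),\dots,\sqrt{\lambda_N}\,\sigma(u_N)\big).
\]
By Carath\'eodory's theorem, the triples $(\hat b,\hat\sigma\hat\sigma^\top,\hat l)$ fill the convex hull of the triples $(b,\sigma\sigma^\top,l)$. A \emph{relaxed control} from $(s,x,i)$ consists of a filtered probability space satisfying the usual conditions, an $nN$-dimensional $\{\F_t\}$-Brownian motion $w$, an $\{\F_t\}$-Markov chain $\al$ with generator $Q$ and $\al(s)=i$, and a progressively measurable $\widehat U$-valued process. Its state solves \eqref{eq-sde} with coefficients $\hat b,\hat\sigma$. Let $\Vh$ be the infimum of $\ex\int_s^\tau\hat l\,dt$ over relaxed controls. Admissible controls are special cases, so $\Vh\le V$.

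Finally, for a bounded Lipschitz function $c\ge0$ on $\rr^d$, define
\[
W^c(s,x,i)=\inf_{u(\cdot)}\ex\int_s^T\Gamma(t)\,l(t,X(t),\al(t),u(t))\,dt,\qquad
\Gamma(t)=e^{-\int_s^tc(X(r))dr},
\]
where the infimum is over admissible controls. This problem has no boundary. We use the following standard facts.

\begin{prop}\label{prop-std}
Let Assumption {\rm\ref{A1}} hold.
\begin{enumerate}
\item[{\rm(i)}] $W^c$ is bounded and continuous. For every relaxed control from $(s,x,i)$ and every stopping time $\theta\in[s,T]$,
\[
W^c(s,x,i)\le\ex\Big[\int_s^\theta\Gamma\,\hat l\,dt+\Gamma(\theta)W^c(\theta,X(\theta),\al(\theta))\Big].
\]
\item[{\rm(ii)}] Write $C(t)=\int_s^t\hat l\,dr$, and extend $(X,C)$ to $[0,s]$ as a constant. Given relaxed controls from points $(s_k,x_k,i)\to(s,x,i)$, a subsequence of the pairs $(X_k,C_k)$ converges in law, for the uniform topology, to the pair $(X,C)$ of a relaxed control from $(s,x,i)$.
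\item[{\rm(iii)}] $W^c$ is a viscosity solution of
\begin{equation}\label{eq-cauchy}
\partial_tv+\min_{u\in U}\{\op^u_tv+l\}-cv=0\ \text{ on }[0,T)\times\rr^d\times\M,\qquad v(T,\cdot)=0 .
\end{equation}
It lies above every bounded upper semicontinuous subsolution and below every bounded lower semicontinuous supersolution.
\end{enumerate}
\end{prop}

Part (i) combines dynamic programming with the equality of the ordinary and relaxed values for continuous costs. For (i) and (ii) see \citet{ENJ}, \citet{HL}, \citet[Chapters 10 and 13]{KD}, and \citet{ET}. The last two allow jumps, and the chain is an uncontrolled jump component. For (iii) see \citet[Chapter V]{FS}, \citet{CIL}, and, for weakly coupled systems, \citet{IK}.

\section{Continuity}\label{sect-cont}

We begin with an example of the difficulty. It is the deterministic example of \citet[Example 3.1]{Zhu}, perturbed by a noise that the controller is able to cancel.

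\begin{exm}\label{exm-tan}
Let $m=1$. Consider factors $y,z\in\rr$ and $\zeta\in\rr^3$ with
\begin{equation}\label{eq-factor}
dy=dw_0,\qquad dz=(\sin y+u)\,dt,\qquad d\zeta_k=z\,dw_k\quad(k=1,2,3),
\end{equation}
where $|u|\le1$. Let the surplus satisfy $dX=[2(t-1)+\zeta_1]\,dt$, and take $D=\{x>0\}$, $T=2$, and $l\equiv1$. Start at time $0$ from $X=1$, with all factors equal to zero. The control $u=-\sin y$ keeps $z$ and $\zeta$ at zero. Then $X(t)=(t-1)^2$, and the path touches the boundary at time $1$ with probability one.

At the point of contact, the normal components of the drift and of the noise vanish for every $u$. Moreover, no control leaves $\Db$ at once from this point. Indeed $|z(1+t)|\le2t$, so $\zeta_1(1+t)=o(t)$ by the law of the iterated logarithm, and $X(1+t)=t^2+o(t^2)$. We shall see that $V$ is continuous in $D$ all the same.
\end{exm}

As in \citet{FS}, let $V^\e=W^{c}$ with $c(x)=\e^{-1}(1\wedge\dist(x,D))$. Since $l\ge0$, these functions decrease as $\e\downarrow0$. Denote their limit by $\Vb$. Call $(t,x,i)\in[0,T)\times\partial D\times\M$ \emph{regular} if, under some constant control, the process started there satisfies $\inf\{r>t:X(r)\notin\Db\}=t$ a.s.

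\begin{lem}\label{lem-semi}
Let Assumption {\rm\ref{A1}} hold.
\begin{enumerate}
\item[{\rm(i)}] On $[0,T]\times D\times\M$ we have $\Vh\le V\le\Vb$, and $\Vh$ is lower semicontinuous.
\item[{\rm(ii)}] $\Vb$ is upper semicontinuous on $[0,T]\times\rr^d\times\M$. It vanishes for $t=T$, for $x\notin\Db$, and at regular points.
\item[{\rm(iii)}] For every relaxed control from $(s,x,i)$ and every stopping time $\theta\in[s,T]$,
\begin{equation}\label{eq-sub}
\Vb(s,x,i)\le\ex\Big[\int_s^\theta\hat l\,dt+\Vb(\theta,X(\theta),\al(\theta))\Big].
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We have $V\le V^\e$ because $\Gamma=1$ on $[s,\tau]$ and $l\ge0$. The exit time from an open set is a lower semicontinuous function of the path. As $C$ is nondecreasing, $C(\tau)$ is a lower semicontinuous function of $(X,C)$. Proposition \ref{prop-std}(ii) now gives (i).

A decreasing limit of continuous functions is upper semicontinuous. If $x\notin\Db$, or if the initial point is regular, then under a suitable constant control $\Gamma(t)\to0$ a.s.\ as $\e\downarrow0$, for every $t>s$. This gives (ii). For (iii), bound $\Gamma$ by $1$ in Proposition \ref{prop-std}(i) and let $\e\downarrow0$.
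\end{proof}

Thus it suffices to prove $\Vb\le\Vh$. Fix a relaxed control from $(s,x,i)$, where $s<T$ and $x\in D$. Let $\Phi$ solve the linearized equation
\begin{equation}\label{eq-Phi}
d\Phi=(\nabla\hat b)\Phi\,dt+\sum_k(\nabla\hat\sigma_k)\Phi\,dw_k,\qquad\Phi(s)=\mathrm{Id},
\end{equation}
with coefficients evaluated along the controlled process. The control is held fixed and is not differentiated. The matrix $\Phi(t)$ is invertible and continuous in $t$. Put
\[
M(t)=\Phi(t)^{-1}\hat\sigma(t),\qquad p=\Phi(\tau)^\top\nu(X(\tau))\ \text{ on }\{\tau<T\},
\]
and $p=0$ on $\{\tau=T\}$. The vector $M(t)^\top p$ is the first order effect of the noise at time $t$ on the normal coordinate at time $\tau$.

\begin{defn}
The exit is \emph{normal} on the event
\[
A=\Big\{\tau<T,\ \ \int_r^\tau|M(t)^\top p|^2\,dt>0\ \text{ for all }r\in[s,\tau)\Big\},
\]
and \emph{abnormal} on the event $A_0=\{\tau<T\}\setminus A$.
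\end{defn}

Let $\mathcal H$ be the space of bounded progressively measurable processes with values in $\rr^{nN}$. For $h\in\mathcal H$ set
\[
R(h)=p\cdot\int_s^\tau M(t)h(t)\,dt .
\]
The choice $h=M^\top p$ would make $R(h)$ positive on $A$, but it is not adapted. The next lemma is the main step of the paper.

\begin{lem}\label{lem-double}
Under Assumptions {\rm\ref{A1}} and {\rm\ref{A2}},
\[
\inf_{h\in\mathcal H}\pr\big(A\cap\{R(h)\le0\}\big)=0 .
\]
\end{lem}

\begin{proof}
Step 1. For large $j$, let
\begin{equation}\label{eq-tauj}
\tau_j=\inf\{t\ge s:\dist(X(t),D^c)\le1/j\}\wedge(T-1/j).
\end{equation}
By path continuity, $\tau_j<\tau$ and $\tau_j\uparrow\tau$. Let $\F_*$ be the $\sigma$-field generated by the algebra $\bigcup_j\F_{\tau_j}$. The variables $\tau$, $X(\tau)$, $\Phi(\tau)$, $\int_s^\tau Mh\,dt$, and $\int_{\tau_k}^\tau MM^\top dt$ are limits of the same expressions with $\tau_j$ in place of $\tau$. Hence $p$, $R(h)$, and $A$ are $\F_*$-measurable.

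Step 2. For each $j$ there is $f_j\in\mathcal H$, vanishing on $[s,\tau_j]$, such that $R(f_j)\ne0$ a.s.\ on $A$. To find it, consider $f(t)=e^{\beta t}v\,I_{\{t>\tau_j\}}$ with $(\beta,v)\in\rr\times\rr^{nN}$. Then
\[
R(f)=v\cdot\int_{\tau_j}^\tau e^{\beta t}M(t)^\top p\,dt .
\]
For a.e.\ $\omega\in A$ this is a real analytic function of $(\beta,v)$. It is not identically zero, by uniqueness of the Laplace transform. Its zero set is therefore Lebesgue null. By Fubini's theorem, almost every $(\beta,v)$ gives a suitable $f_j$.

Step 3. Let $\gamma$ be the infimum in the statement. Take $h\in\mathcal H$ and $\delta>0$, and put $B=A\cap\{R(h)\le0\}$. Since $B\in\F_*$, there are $j$ and $B'\in\F_{\tau_j}$ with $\pr(B\triangle B')<\delta$. Replacing $f_j$ by $-f_j$ if necessary, we have
\[
\pr\big(B\cap\{R(f_j)\le0\}\big)\le\tfrac12\pr(B).
\]
For $L>0$, the process $h_L=h+LI_{B'}f_j$ belongs to $\mathcal H$, and
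\[
R(h_L)=R(h)+LI_{B'}R(f_j).
\]
This variable is positive on $A\setminus(B\cup B')$. On $B\cap B'\cap\{R(f_j)>0\}$ it tends to $+\infty$ with $L$. The rest of $A$ is contained in $(B\triangle B')\cup(B\cap\{R(f_j)\le0\})$. Hence
\[
\gamma\le\limsup_{L\to\infty}\pr\big(A\cap\{R(h_L)\le0\}\big)\le\tfrac12\pr(B)+\delta .
\]
Taking the infimum over $h$ and $\delta$ gives $\gamma\le\gamma/2$. So $\gamma=0$.
\end{proof}

The lemma allows us to discard all normal exits from the boundary term in \eqref{eq-sub}. No nondegeneracy is assumed here.

\begin{thm}\label{thm-abn}
Under Assumptions {\rm\ref{A1}} and {\rm\ref{A2}}, every relaxed control from $(s,x,i)\in[0,T)\times D\times\M$ satisfies
\begin{equation}\label{eq-abn}
\Vb(s,x,i)\le\ex\Big[\int_s^\tau\hat l\,dt+I_{A_0}\Vb(\tau,X(\tau),\al(\tau))\Big].
\end{equation}
\end{thm}

\begin{proof}
Step 1. Fix $h\in\mathcal H$. For $\eta>0$ let $X^\eta$ solve
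\[
dX^\eta=\hat b(X^\eta)\,dt+\hat\sigma(X^\eta)\,(dw+\eta h\,dt),\qquad X^\eta(s)=x,
\]
with the same chain and the same control process as $X$. Throughout the proof, $\tau$ remains the exit time of $X$. By the theorem on differentiation with respect to a parameter \citep[Section 2.8]{Kr}, $(X^\eta-X)/\eta$ converges in probability, uniformly on $[s,T]$, to the solution of
\[
d\xi=(\nabla\hat b)\xi\,dt+\sum_k(\nabla\hat\sigma_k)\xi\,dw_k+\hat\sigma h\,dt,\qquad\xi(s)=0 .
\]
We restrict $\eta$ to a sequence tending to $0$ along which the convergence is almost sure. Variation of constants gives $\xi(t)=\Phi(t)\int_s^tMh\,dr$. Thus, on $\{\tau<T\}$,
\[
X^\eta(\tau)=X(\tau)+\eta\,\xi(\tau)+o(\eta),\qquad\nu(X(\tau))\cdot\xi(\tau)=R(h).
\]
The inequality in Assumption \ref{A2} extends by continuity to $y\in\Db\setminus\{x\}$. Therefore, a.s.\ on $A\cap\{R(h)>0\}$,
\begin{equation}\label{eq-out}
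X^\eta(\tau)\notin\Db\quad\text{for all small }\eta .
\end{equation}

Step 2. Let $\pr^\eta$ have density $\exp\{-\eta\int_s^Th\cdot dw-\frac{\eta^2}2\int_s^T|h|^2dt\}$. Under $\pr^\eta$, the process $w+\eta\int h\,dt$ is an $\{\F_t\}$-Brownian motion. The martingales $\phi(\al(t))-\int_s^tQ\phi(\al(r))\,dr$ have finite variation, and the density process is continuous. So they remain martingales, and $\al$ remains an $\{\F_t\}$-Markov chain with generator $Q$. Consequently $X^\eta$ is, under $\pr^\eta$, the state of a relaxed control. Apply \eqref{eq-sub} to it with $\theta=\tau$:
\[
\Vb(s,x,i)\le\ex^\eta\Big[\int_s^\tau\hat l(X^\eta)\,dt+\Vb(\tau,X^\eta(\tau),\al(\tau))\Big].
\]

Step 3. The quantity in brackets is bounded, and the densities tend to $1$ in $L^1$. So we may replace $\ex^\eta$ by $\ex$ as $\eta\to0$. The running cost converges to that of $X$. The last term is zero on $\{\tau=T\}$. By \eqref{eq-out} and Lemma \ref{lem-semi}(ii), it is eventually zero on $A\cap\{R(h)>0\}$. On $A_0$ its upper limit is at most $\Vb(\tau,X(\tau),\al(\tau))$, by upper semicontinuity. Fatou's lemma now yields \eqref{eq-abn} with the additional term $\|\Vb\|_\infty\pr(A\cap\{R(h)\le0\})$ on the right. Lemma \ref{lem-double} removes this term.
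\end{proof}

\begin{rem}
By the proof of Lemma \ref{lem-semi}(i), the infimum defining $\Vh$ is attained. If $V$ is discontinuous at a point, then $\Vh<\Vb$ there. Theorem \ref{thm-abn} shows that every optimal relaxed control from this point has, with positive probability, an abnormal exit at a boundary point that is not regular.
\end{rem}

We now define the brackets that exclude abnormal exits. Fix a regime $i$. For a smooth vector field $Z(t,x)$ and $u\in U$, let
\[
\mathcal D^uZ=\partial_tZ+[b,Z]+\sum_{k=1}^n\Big(\tfrac12\nabla^2Z(\sigma_k,\sigma_k)-(\nabla\sigma_k)[\sigma_k,Z]\Big),
\]
where $b$ and $\sigma_k$ are evaluated at $(t,x,i,u)$. Let $\G_i$ be the smallest family of smooth vector fields that contains $0$ and obeys the following rule. If $Z_0,\dots,Z_J\in\G_i$, and $Y$ is a smooth field such that at every $(t,x,u)$
\begin{equation}\label{eq-rule}
Y-\mathcal D^uZ_0\in\spn\big\{\sigma_k,\ Z_j,\ [\sigma_k,Z_j]:\ 1\le k\le n,\ 0\le j\le J\big\},
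\end{equation}
then $Y\in\G_i$. The fields in $\G_i$ do not depend on $u$. The familiar cases are as follows.

\begin{prop}\label{prop-G}
Fix $i\in\M$, and let Assumption {\rm\ref{A1}} hold.
\begin{enumerate}
\item[{\rm(i)}] Suppose $\sigma=S(t,x)\Lambda(t,x,u)$, where $S$ is smooth and $\Lambda$ is an invertible matrix of class $C^1$ in $x$. Then, whatever the drift, $\G_i$ contains the Lie algebra generated by the columns of $S$.
\item[{\rm(ii)}] Suppose $\sigma$ and $b_0$ are smooth and independent of $u$, and
\[
b=b_0+\tfrac12\sum_k(\nabla\sigma_k)\sigma_k+\sigma f(t,x,u),
\]
with $f$ of class $C^1$ in $x$. Then $\G_i$ contains the $\sigma_k$ and is closed under $Z\mapsto[\sigma_k,Z]$ and $Z\mapsto\partial_tZ+[b_0,Z]$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The span in \eqref{eq-rule} is unchanged when $\sigma$ is replaced by $S$. Taking $Z_0=0$, we see that $\G_i$ is a vector space containing the columns $S_k$ and closed under $Z\mapsto[S_k,Z]$.

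(ii) In view of (i), only the last assertion needs proof. Expanding the brackets gives
\[
\mathcal D^uZ=\partial_tZ+[b_0+\sigma f,Z]+\tfrac12\sum_k[\sigma_k,[\sigma_k,Z]].
\]
Apply \eqref{eq-rule} with $Z_0=Z$ and $Z_k=[\sigma_k,Z]$.
\end{proof}

\begin{assumption}\label{A3}
Each $(t,x,i)\in(0,T)\times\partial D\times\M$ has at least one of the following properties:
\begin{enumerate}
\item[(a)] $\nu(x)\cdot Z(t,x)\ne0$ for some $Z\in\G_i$;
\item[(b)] the fields of $\G_i$ span $\rr^d$ at every $(t',x')$ near $(t,x)$ with $x'\in D$;
\item[(c)] $(t,x,i)$ is regular.
\end{enumerate}
\end{assumption}

The boundary hypotheses of \citet{FS}, \citet{BSY}, and \citet{Zhu} each imply (c) at every boundary point. Under (b), the noise may vanish identically on the boundary.

\begin{thm}\label{thm-main}
Under Assumptions {\rm\ref{A1}--\ref{A3}},
\[
\Vh=V=\Vb\quad\text{on }[0,T]\times D\times\M .
\]
On this set $V$ is continuous, and $V^\e\to V$ locally uniformly.
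\end{thm}

\begin{proof}
Fix a relaxed control from a point of $[0,T)\times D\times\M$. With $\tau_j$ as in \eqref{eq-tauj}, the expected number of jumps of $\al$ in $(\tau_j,\tau]$ is at most $\max_i|q_{ii}|\,\ex(\tau-\tau_j)$, which tends to zero. So a.s.\ on $A_0$ there is $r_0<\tau$ such that $\al$ is constant on $(r_0,\tau]$ and $M^\top p=0$ a.e.\ on $(r_0,\tau)$. By Lemma \ref{lem-bis},
\[
\nu(X(\tau))\cdot\Phi(\tau)\Phi(r)^{-1}Z(r,X(r))=0
\]
for all rational $r\in(r_0,\tau)$ and all $Z\in\G_{\al(\tau)}$. Since $X(r)\in D$, property (b) fails at $(\tau,X(\tau),\al(\tau))$. Letting $r\uparrow\tau$ shows that (a) fails too. Hence this point is regular, and $\Vb$ vanishes there.

The last term in \eqref{eq-abn} is therefore zero. Taking the infimum over relaxed controls gives $\Vb\le\Vh$. Lemma \ref{lem-semi} yields the equalities and the continuity. The convergence is locally uniform by Dini's theorem.
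\end{proof}

For analytic noise there is a converse. Here a set is called discrete if it has no accumulation point in $\rr^d$.

\begin{thm}\label{thm-iff}
Fix $T$ and $Q$. Let $\sigma=\sigma(x,i)$ be real analytic in $x$, with bounded first derivatives. Let $\Sigma_i$ be the set of points at which the Lie algebra generated by $\sigma_1(\cdot,i),\dots,\sigma_n(\cdot,i)$ does not span $\rr^d$. The following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] Every $\Sigma_i$ is discrete.
\item[{\rm(ii)}] $V$ is continuous on $[0,T]\times D\times\M$ for all $U,b,l,D$ satisfying Assumptions {\rm\ref{A1}} and {\rm\ref{A2}}.
\item[{\rm(iii)}] $V$ is continuous on $[0,T]\times D\times\M$ whenever $l\equiv1$, $D$ is a bounded smooth domain, and $b$ is smooth, uncontrolled, and compactly supported.
\end{enumerate}
\end{thm}

\begin{proof}
Under (i), each $x\in\partial D$ has a neighborhood that does not meet $\Sigma_i\cap D$. By Proposition \ref{prop-G}(i), property (b) holds everywhere, and Theorem \ref{thm-main} gives (ii). Clearly (ii) implies (iii).

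Suppose that some $\Sigma_i$ is not discrete. We start at time $0$ in regime $i$. We shall find $b$, $D$, points $x_\eta\to x$ in $D$, and a random time $\theta\le T$ such that the exit times $\tau_\eta$ from $x_\eta$ and $\tau$ from $x$ satisfy
\begin{equation}\label{eq-jump}
\pr\{\tau<\theta\}>0,\qquad\liminf\tau_\eta\ge\theta\ \text{ a.s.},
\end{equation}
along a sequence $\eta\downarrow0$. Along a subsequence the paths converge uniformly a.s., so that also $\liminf\tau_\eta\ge\tau$. Fatou's lemma then gives $\liminf V(0,x_\eta,i)\ge\ex\max\{\tau,\theta\}>V(0,x,i)$, and (iii) fails. In both cases below we specify $b$ and $D$ near one point, and extend them to a compactly supported smooth field and a bounded smooth domain.

Case 1: $\sigma(\cdot,i)$ vanishes on $\Sigma_i$. Then $\Sigma_i$ is the zero set of an analytic map and is not discrete. By the curve selection lemma it contains a smooth embedded arc. Take local coordinates $(y,z)\in\rr\times\rr^{d-1}$ in which the arc is $\{z=0\}$. Near the origin let $D=\{y>0\}$ and $b=2\delta(t-T/2)\partial_y$, with $\delta>0$ small. Let $x_\eta=(\delta T^2/4+\eta,0)$ and $x=x_0$. Let $\theta$ be the minimum of $T$ and the first jump time of $\al$. On $[0,\theta]$ the process from $x_\eta$ stays on the arc, and $y(t)=\delta(t-T/2)^2+\eta$. Hence \eqref{eq-jump} holds.

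Case 2: $\sigma(a,i)\ne0$ for some $a\in\Sigma_i$. By the theorem of \citet{Nag}, a Lie algebra of analytic vector fields has an integral manifold through each point. So there is a local submanifold $S\ni a$, of dimension $d'$ with $1\le d'\le d-1$, to which all $\sigma_k(\cdot,i)$ are tangent. Take coordinates $(y,z)\in\rr^{d'}\times\rr^{d-d'}$ centered at $a$, with $S=\{z=0\}$ and $\sigma(a,i)^\top\nabla y_1(a)\ne0$. In a neighborhood $O$ of $a$ let
\[
b=\tfrac12\sum_k(\nabla\sigma_k)\sigma_k,\qquad D=\{z_1>-\psi(y_1)\},
\]
where $\psi$ is smooth, positive on $(-\infty,0)$, and zero on $[0,\infty)$. The Stratonovich drift vanishes in $O$. So a process started on $S$ stays on $S$ until it leaves $O$ or the chain jumps.

For $x\in S$, let $e$ be the coordinate vector $\partial_{z_1}$ at $x$, and put $\rho(t)=\nabla z_1(X(t))\cdot\Phi(t)e$. Thus $\rho(0)=1$. Let $O'$ be a neighborhood of $a$ with compact closure in $O$. Let $\theta$ be the first time at which $t=T$, or $\al$ jumps, or $X$ leaves $O'$, or $\rho=1/2$.

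When $x=a$, we have $\theta>0$. Also $y_1(X)$ takes positive values immediately, because its diffusion coefficient is nonzero at $a$. By continuous dependence of $(X,\Phi)$ on the initial point, we can fix $x\in S$ near $a$, with $y_1(x)<0$, such that $y_1(X)$ becomes positive before $\theta$ with positive probability. Then $x\in D$ and $\pr\{\tau<\theta\}>0$.

Let $x_\eta$ be obtained from $x$ by adding $\eta$ to the coordinate $z_1$, and let $X_\eta$ start there. Along a sequence, $z_1(X_\eta)/\eta\to\rho\ge1/2$ uniformly on $[0,\theta]$, a.s. Hence $X_\eta$ stays in $D$ on $[0,\theta]$ for small $\eta$, which proves \eqref{eq-jump}.
\end{proof}

\begin{exm}
Let $D=\{x>0\}\subset\rr^4$, and let the surplus $X$ and three factors satisfy
\[
dy_1=dw_1,\quad dy_2=dw_2,\quad dy_3=y_1\,dw_2,\quad dX=f(t,X,y,\al,u)\,dt+y_3\,dw_2 .
\]
The noise has rank two, while $[\sigma_1,\sigma_2]=\partial_{y_3}$ and $[\sigma_2,\partial_{y_3}]=-\partial_x$. So $V$ is continuous in $D$ for all $f$ and $l$ allowed by Assumption \ref{A1}. Boundary points with $y_1=y_3=0$ and $\min_uf>0$ are not regular, since from such a point $\int y_3\,dw_2$ is $o(t)$ over a time $t$.
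\end{exm}

The last two examples show that the hypotheses on the domain and on the sign of the cost cannot be dropped from Theorem \ref{thm-main}. They use one property of \eqref{eq-factor}. Under any control, $\zeta$ is a time-changed Brownian motion in $\rr^3$. So if $\zeta(0)\ne a$, then $\zeta$ never hits $a$, and $|\zeta-a|^{-1}$ is a local martingale.

\begin{exm}\label{exm-lip}
Return to Example \ref{exm-tan}. The family $\G_1$ contains $\sigma_0=\partial_y$, then $\mathcal D^u\partial_y=-\cos y\,\partial_z$, and then $[\sigma_0,\cos y\,\partial_z]=-\sin y\,\partial_z$. Hence it contains $\partial_z$, the fields $[\sigma_k,\partial_z]=-\partial_{\zeta_k}$, and $\mathcal D^u\partial_{\zeta_1}=-\partial_x$. It spans $\rr^6$ everywhere, so $V$ is continuous in $D=\{x>0\}$.

Now replace $D$ by the Lipschitz domain $\{x+8|\zeta|>0\}$. Start at time $0$ from $X=1$ and $y=z=0$. If $\zeta(0)=0$, the control $u=-\sin y$ gives $V\le1$. Suppose that $\zeta(0)\ne0$, and take any control. Since $X(t)\ge-\int_0^t|\zeta|\,dr$, an exit at time $t$ requires
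\[
\rho(t):=|\zeta(t)|^{-1}\int_0^t|\zeta(r)|\,dr\ge8 .
\]
By the product rule, $\rho(t)-t$ is a local martingale. It is bounded below, so $\ex\rho(\tau)\le2$ and $\pr\{\tau<2\}\le1/4$. Thus $V\ge3/2$ whenever $\zeta(0)\ne0$, and $V$ is discontinuous at an interior point.
\end{exm}

\begin{exm}\label{exm-sign}
Keep the factors \eqref{eq-factor}, and let $D=\{x>0\}$ and $T=4$. With a second control $\tilde u\in[0,1]$, let
\[
dX=-\big[\chi(t)\tilde u+\chi(t-2)\psi(\zeta)\big]dt+X\,dw_4 ,
\]
where $\chi\ge0$ is smooth and $\{\chi>0\}=(0,1)$. Put $E(t)=e^{w_4(t)-t/2}$ and
\[
\pi=\pr\Big\{\int_0^1\chi(t)E(t)^{-1}dt>1\Big\}>0 .
\]
Choose a smooth $\psi\ge0$ that is positive exactly on a union of open balls, with centers $a_j\to0$, $a_j\ne0$, and radii $r_j$ satisfying $\sum r_j/|a_j|<\pi/2$. As before, $\G_1$ contains $\partial_y$, $\partial_z$, and $\partial_{\zeta_k}$. It also contains $x\partial_x$, so property (b) holds.

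Let $l=\kappa'(t)$, where $\kappa$ is smooth, $\kappa=0$ on $[0,1]\cup\{4\}$, and $\kappa=-1$ on $[2,3]$. All our assumptions hold except $l\ge0$. The ratio $X/E$ is constant on $[1,2]$ and on $[3,4]$. Hence the value at time $0$ is $-\sup\pr\{\tau\in[2,3]\}$.

Start from $X=1$ and $y=z=0$. If $\zeta(0)=a_j$, freeze $\zeta$ by taking $u=-\sin y$. Use $\tilde u=1$ until $X/E$ falls to a level $\delta>0$, and $\tilde u=0$ afterwards. Since $\psi(a_j)>0$, letting $\delta\downarrow0$ gives $V\le-\pi$. If $\zeta(0)=0$, an exit during $[2,3]$ requires $\zeta$ to enter one of the balls. This has probability at most $\sum r_j/|a_j|$, so $V\ge-\pi/2$. Thus $V$ is discontinuous.
\end{exm}

\section{Viscosity Solution}\label{sect-visc}

The Hamilton--Jacobi--Bellman system for \eqref{eq-V} is
\begin{equation}\label{eq-HJB}
\begin{cases}
\partial_tv+\min_{u\in U}\{\op^u_tv+l\}=0&\text{on }[0,T)\times D\times\M,\\
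v=0&\text{for }t=T\text{ or }x\in\partial D .
\end{cases}
\end{equation}
Since boundary points need not be regular, $V$ need not tend to zero at $\partial D$. The boundary condition is therefore understood in the generalized sense of \citet[Section 7]{CIL}.

\begin{defn}\label{defn-visc}
A bounded upper semicontinuous function $v$ on $[0,T]\times\Db\times\M$ is a \emph{subsolution} of \eqref{eq-HJB} if $v(T,\cdot)\le0$ and the following holds. Whenever $\varphi\in C^{1,2}$, the function $v(\cdot,\cdot,i)-\varphi$ has a local maximum on $[0,T)\times\Db$ at $(t,x)$, and either $x\in D$ or $v(t,x,i)>0$, we have at that point
\[
\partial_t\varphi+\min_{u\in U}\big\{b\cdot\nabla\varphi+\tfrac12\tr(\sigma\sigma^\top\nabla^2\varphi)+l\big\}+\sum_jq_{ij}v(t,x,j)\ge0 .
\]
A \emph{supersolution} is defined in the same way, with lower semicontinuity, local minima, and all three inequalities reversed. A bounded function on $[0,T]\times D\times\M$ is a \emph{viscosity solution} if its upper and lower semicontinuous envelopes on $[0,T]\times\Db\times\M$ are a subsolution and a supersolution.
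\end{defn}

\begin{thm}\label{thm-comp}
Let Assumptions {\rm\ref{A1}--\ref{A3}} hold. If $v_1$ is a subsolution and $v_2$ is a supersolution of \eqref{eq-HJB}, then
\[
v_1\le V\le v_2\quad\text{on }[0,T]\times D\times\M .
\]
Moreover, $V$ is the unique viscosity solution of \eqref{eq-HJB}.
\end{thm}

\begin{proof}
Step 1. We show that $v_1\le\Vb$. Let $v=\max\{v_1,0\}$ on $\Db$, and $v=0$ elsewhere. This function is upper semicontinuous. We check that it is a subsolution of \eqref{eq-cauchy} with $c=\e^{-1}(1\wedge\dist(\cdot,D))$. Let $v(\cdot,\cdot,i)-\varphi$ have a local maximum at $(t,x)$.

If $v(t,x,i)>0$, then $x\in\Db$, $c(x)=0$, and $\varphi$ is a test function for $v_1$. The inequality for $v_1$ implies the one for $v$, because $v\ge v_1$ and $q_{ij}\ge0$ for $j\ne i$. If $v(t,x,i)=0$, then $\varphi$ has a local minimum at $(t,x)$. So $\partial_t\varphi\ge0$, $\nabla\varphi=0$, and $\nabla^2\varphi\ge0$, and every term in the required inequality is nonnegative. Proposition \ref{prop-std}(iii) gives $v_1\le V^\e$ for every $\e$.

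Step 2. We show that $v_2\ge0$. By the same two cases with signs reversed, $\min\{v_2,0\}$, extended by zero, is a supersolution of \eqref{eq-cauchy} with $l=0$ and $c=0$. The value function of that problem is zero, and Proposition \ref{prop-std}(iii) applies.

Step 3. Choose bounded open sets $D_k$ with $\Db_k\subset D_{k+1}$ and $\bigcup D_k=D$. Let $c_k=L_k(1\wedge\dist(\cdot,D_k))$ and $W_k=W^{c_k}$. Apply It\^o's formula to a function in $C_c^\infty(D)$, with values in $[0,1]$, that equals one on $\Db_{k+1}$. It shows that a process started outside $D$ reaches $\Db_{k+1}$ within time $\delta$ with probability at most $K_k\delta$, for a constant $K_k$. Outside $D_{k+1}$, the rate $c_k$ is at least a positive multiple of $L_k$. We can therefore fix $L_k$ so large that
\begin{equation}\label{eq-small}
W_k(t,x,i)<1/k\qquad\text{for }x\notin D .
\end{equation}
Next, we claim that
\begin{equation}\label{eq-inner}
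\liminf_{k\to\infty}W_k\ge\Vh\qquad\text{on }[0,T]\times D\times\M .
\end{equation}
Take nearly optimal controls for $W_k$ along a subsequence attaining the lower limit, and pass to a limit by Proposition \ref{prop-std}(ii). Let $\theta_j$ be the exit time from $D_j$, truncated at $T$. For $k\ge j$ there is no discounting before $\theta_j$. By lower semicontinuity, the limiting relaxed control satisfies $\ex C(\theta_j)\le\liminf W_k$. Since $\theta_j\uparrow\tau$, this proves \eqref{eq-inner}.

Step 4. We show that $v_2\ge\Vh$. Let $v=\min\{v_2+1/k,W_k\}$ in $D$, and $v=W_k$ outside $D$. By Step 2 and \eqref{eq-small}, $v=W_k$ in a neighborhood of $[0,T]\times D^c\times\M$. In $D$, the function $v_2+1/k$ is a supersolution of \eqref{eq-cauchy} with $c=c_k$, because it is nonnegative. A minimum of supersolutions is a supersolution, since $q_{ij}\ge0$ for $j\ne i$. Thus $v$ is a supersolution on the whole space, and $W_k\le v\le v_2+1/k$ in $D$. Now use \eqref{eq-inner}.

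By Theorem \ref{thm-main}, Steps 1 and 4 give $v_1\le V\le v_2$. Uniqueness follows.

Step 5. It remains to show that $V$ is a solution. In $D$ it is the locally uniform limit of the functions $V^\e$, which solve the equation there. Also $0\le V\le\|l\|_\infty(T-t)$. So the terminal condition holds, and the lower envelope of $V$ is a supersolution.

Extend $V$ by zero outside $D$, and let $V^*$ be its upper envelope. Proposition \ref{prop-std}(i) with $\theta=\tau$, together with \eqref{eq-small}, gives $0\le W_k\le V+1/k$ everywhere. In view of \eqref{eq-inner}, the upper half-relaxed limit of $W_k$ is $V^*$. Each $W_k$ is a subsolution of \eqref{eq-cauchy} with $c=0$, and by stability so is $V^*$. Finally, suppose that $V^*(t,x,i)>0$ at a boundary point. Since $V^*=0$ off $\Db$, a local maximum of $V^*-\varphi$ relative to $\Db$ at this point is a local maximum in the whole space. Hence $V^*$ is a subsolution of \eqref{eq-HJB}.
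\end{proof}

We can now treat Markov chain approximations without assuming, as in \citet[Chapter 10]{KD}, that the exit time is almost surely a continuous function of the limit path. Let $G_h\subset\rr^d$ be grids with $\sup_x\dist(x,G_h)\to0$, and let $\Delta_h\to0$ be time steps dividing $T$. Let $P^{h,u}_t$ be transition operators on $G_h\times\M$. Call them \emph{consistent} if
\[
\Delta_h^{-1}\big[P^{h,u}_t\varphi(t+\Delta_h,\cdot)-\varphi(t,\cdot)\big]-(\partial_t+\op^u_t)\varphi(t,\cdot)\longrightarrow0
\]
for every bounded smooth $\varphi$ with bounded derivatives, uniformly in $u$ and in grid points from compact sets. Define $V^h=0$ for $t=T$ or $x\notin D$, and otherwise
\begin{equation}\label{eq-scheme}
V^h(t,x,i)=\inf_{u\in U}\big\{\Delta_h\,l(t,x,i,u)+P^{h,u}_tV^h(t+\Delta_h,\cdot)(x,i)\big\}.
\end{equation}

\begin{cor}\label{cor-mc}
Under Assumptions {\rm\ref{A1}--\ref{A3}}, for every consistent family, $V^h-V\to0$ uniformly on the grid points of each compact subset of $[0,T]\times D\times\M$.
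\end{cor}

\begin{proof}
The scheme is monotone and consistent, and $0\le V^h\le\|l\|_\infty(T-t)$. By the argument of \citet{BSo}, the upper and lower half-relaxed limits of $V^h$ satisfy the respective inequalities of Definition \ref{defn-visc} in $D$. The lower limit is nonnegative, so nothing more is required of it on $\partial D$. At a boundary point where the upper limit is positive, the approximate maximum points have $V^h>0$. They therefore lie in $D$, where \eqref{eq-scheme} holds, and the same argument applies. By Theorem \ref{thm-comp}, both limits equal $V$ in $D$.
\end{proof}

\section{Conclusions and Remarks}\label{sect-concl}

For nonnegative costs and $C^1$ or convex domains, Lie brackets can take the place of boundary regularity in exit time control. They give continuity of the value inside the domain, equality of the ordinary and relaxed values, uniqueness for the Hamilton--Jacobi--Bellman system, and convergence of approximations. For analytic noise depending only on the state and the regime, H\"ormander's condition off a discrete set is exactly what makes continuity hold for all drifts and domains.

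The sign condition is a real restriction. Our results cover problems in which an early exit is desirable, such as reaching a goal in minimal expected time. They do not cover the maximization of survival time. There the controller must avoid every contact with the boundary, whereas Lemma \ref{lem-double} fixes the sign at a single predictable time. Examples \ref{exm-lip} and \ref{exm-sign} both use brackets with the drift. We do not know whether Lipschitz domains or costs of either sign can be allowed when the noise fields alone satisfy H\"ormander's condition. Finally, the proof gives no modulus of continuity, and hence no rate in Corollary \ref{cor-mc}.

\appendix
\section{Lie Brackets along a Controlled Path}\label{sect-app}

The following is the argument of \citet{Bis} for the invertibility of the covariance matrix. We give it in full to show that it needs no regularity of the control. The notation is that of \eqref{eq-Phi}.

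\begin{lem}\label{lem-bis}
Let Assumption {\rm\ref{A1}} hold, and fix a relaxed control. Almost surely, the following holds for all rational $r\in(s,T)$ and all $v\in\rr^d$. If $M(t)^\top v=0$ for a.e.\ $t$ in some interval $(r,r+\delta)$, then
\[
v\cdot\Phi(r)^{-1}Z(r,X(r))=0\qquad\text{for every }Z\in\G_{\al(r)} .
\]
\end{lem}

\begin{proof}
Step 1. It suffices to fix $r$ and $i$ and to work on the event $\{\al(r)=i\}$. Put $K(t)=\int_r^tMM^\top dt'$. The kernel of $K(t)$ grows as $t\downarrow r$, so it is constant for $t>r$ close to $r$. Let $\Pi$ be the orthogonal projection onto this limiting kernel. It is $\F_r$-measurable, by right continuity of the filtration. Every $v$ as in the statement satisfies $\Pi v=v$. The stopping time
\[
\theta=\inf\{t>r:\Pi K(t)\ne0\ \text{ or }\ \al(t)\ne\al(r)\}\wedge T
\]
is strictly larger than $r$, and $\Pi M=0$ a.e.\ on $[r,\theta]$. Write the relaxed control as $(\lambda_j,u_j)_{j\le N}$. Then for a.e.\ $t\in[r,\theta]$,
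\begin{equation}\label{eq-a1}
\Pi\Phi^{-1}\sigma_k(u_j)=0\qquad\text{whenever }\lambda_j>0 .
\end{equation}

Step 2. The inverse of $\Phi$ satisfies
\[
d\Phi^{-1}=-\Phi^{-1}\Big(\nabla\hat b-\sum_k(\nabla\hat\sigma_k)^2\Big)dt-\sum_k\Phi^{-1}\nabla\hat\sigma_k\,dw_k .
\]
Index the components of $w$ by pairs $(j,k)$, with $j\le N$ and $k\le n$. For a smooth field $Z$, evaluated at $(t,X(t))$, It\^o's formula gives on $[r,\theta]$
\[
d(\Phi^{-1}Z)=\sum_j\lambda_j\Phi^{-1}\mathcal D^{u_j}Z\,dt+\sum_{j,k}\sqrt{\lambda_j}\,\Phi^{-1}[\sigma_k(u_j),Z]\,dw_{jk}.
\]
Let $\mathcal Z$ be the family of smooth fields $Z$ such that $\Pi\Phi^{-1}Z=0$ on $[r,\theta]$, a.s.\ on $\{\al(r)=i\}$. Since $\Pi$ is $\F_r$-measurable, it passes inside the stochastic integrals. For $Z\in\mathcal Z$, uniqueness of the semimartingale decomposition shows that, for a.e.\ $t\in[r,\theta]$,
\begin{equation}\label{eq-a2}
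\Pi\Phi^{-1}\sum_j\lambda_j\mathcal D^{u_j}Z=0,\qquad
\Pi\Phi^{-1}[\sigma_k(u_j),Z]=0\quad\text{whenever }\lambda_j>0 .
\end{equation}

Step 3. Suppose that $Y$ satisfies \eqref{eq-rule} with $Z_0,\dots,Z_J\in\mathcal Z$. By \eqref{eq-a1} and \eqref{eq-a2},
\[
\Pi\Phi^{-1}Y=\sum_j\lambda_j\,\Pi\Phi^{-1}\big(Y-\mathcal D^{u_j}Z_0\big)=0
\]
for a.e.\ $t\in[r,\theta]$. The left side is continuous in $t$, so $Y\in\mathcal Z$. Since $0\in\mathcal Z$, minimality gives $\G_i\subset\mathcal Z$. In particular, $\Pi\Phi(r)^{-1}Z(r,X(r))=0$ a.s.\ for each $Z\in\G_i$. One null set serves for all $Z$, because $\G_i$ has a countable subset that is dense for locally uniform convergence.
\end{proof}

\end{document}
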